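# The information lost on a noisy grid in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar-on-function linear model when $n$ periodic stationary curves are recorded with noise at $p$ equispaced points, and ask when such data can replace the curves themselves. For slopes of Sobolev regularity $k$ and Gaussian curves with covariance eigenvalues $O(j^{-2a})$, we determine up to constants the Le Cam distance to the fully observed experiment, for each eigenvalue sequence and every $p$. When the eigenvalues have exact order $j^{-2a}$, the experiments are asymptotically equivalent if and only if $p/n^{\gamma}\to\infty$, where $\gamma=\max\{\frac{a}{a+k},\frac{4a+1}{4a+4k+2}\}$. Under the upper bound on the eigenvalues alone, as in Sphabmixay (2026), equivalence holds uniformly if and only if $p/n\to\infty$. We also show that the minimax prediction rate under that assumption is $n^{-\frac{2a+2k}{2a+2k+1}}+(np)^{-1/2}+p^{-2a}$.

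## 1 Introduction

Much of the theory of functional data analysis concerns curves known at every point, whereas instruments deliver finitely many noisy values. We examine this gap in the linear model
$$Y_i=\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
when the curves are available only through
$$Z_i(t_h)=X_i(t_h)+\eta_{i,h},\qquad t_h=h/p,\quad h=0,\dots,p-1.\tag{2}$$
The $X_i$ are independent copies of a centered, periodic, mean-square continuous and second-order stationary process $X$. The errors $(\epsilon_i)$ and $(\eta_{i,h})$ are centered i.i.d. families with positive variances $\sigma^2$ and $\tau^2$, independent of each other and of the curves.

The covariance operator $\Gamma$ of $X$ is diagonal in the basis $\phi_1=1$, $\phi_{2m}=\sqrt2\cos(2\pi m\,\cdot)$, $\phi_{2m+1}=\sqrt2\sin(2\pi m\,\cdot)$. Write $\lambda_j$ for its eigenvalues, and $x_j$, $\beta_j$ for the coefficients of $X$, $\beta$. Throughout, $a>1/2$, $k\ge1$, $s=a+k$ and
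$$\lambda_j\le c'j^{-2a},\qquad \beta\in\Theta:=\Big\{\beta:\sum_{j\ge1}j^{2k}\beta_j^2\le L^2\Big\}.\tag{3}$$
Up to a change of radius, $\Theta$ is a periodic Sobolev ball with a bound on $|\int\beta|$.

For fully observed curves, the minimax prediction rate is $n^{-2s/(2s+1)}$ (Cardot and Johannes [5], Brunel and Roche [2]), and Meister [10] proved asymptotic equivalence with a white noise inverse problem. Noisy discretized curves were treated by Cardot et al. [4], Crambes et al. [6] and Zhou et al. [16]. Sharp rates are recent. Cai and Li [3] obtained them for trigonometric eigenfunctions with $\lambda_j\asymp j^{-2a}$, and Yan and Yao [15] in a reproducing kernel framework. In our notation, the noise costs them a term $(np)^{-2s/(2s+2a+1)}$, which is harmless once $p\gtrsim n^{2a/(2s+1)}$. Dang et al. [7] study the related problem of prediction from noisy vector covariates.

Our starting point is the work of Sphabmixay [13], whose upper bounds do not require $\lambda_j\asymp j^{-2a}$. For $a\geq1$, a penalized least-squares estimator is shown there to have risk $O(n^{-2s/(2s+1)}+p^{-(2a-1)/(2a)})$. The matching lower bound concerns $p\gtrsim(n/\ln^2n)^{2a}$, a regime interpreted as being essentially that of full observation.

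In this paper, we find how far that conclusion extends. The results on discretized curves just cited each concern a particular loss. We compute the order of the Le Cam distance between the discretized and the fully observed experiments, which compares them in all decision problems with bounded loss. To our knowledge, neither its order nor the threshold at which it vanishes was known. We also determine the minimax prediction rate under (3). For $a=2$ and $k=1$, a case simulated in [13], the bound of [13] gives the rate $n^{-6/7}$ when $p\gtrsim n^{8/7}$. The necessary and sufficient conditions are as follows.

| Eigenvalues | Rate $n^{-6/7}$ attainable | Asymptotic equivalence |
|---|---|---|
| $\lambda_j\asymp j^{-4}$ | $p\gtrsim n^{4/7}$ (see [3]) | $p\gg n^{2/3}$ (Theorem 4.1) |
| uniformly over $\lambda_j\le c'j^{-4}$ | $p\gtrsim n^{5/7}$ (Theorem 5.1) | $p\gg n$ (Theorem 4.2) |

Our upper bound on the distance uses the discrete Fourier isometry, as in Reiß [12], followed by a correction of the responses. The principle that small relative losses of information add up in quadrature is familiar from Mammen [9] and Axelrod et al. [1]. Like Ray and Schmidt-Hieber [11], who found the order of the distance between density estimation and white noise, we obtain the lower bound from a multiple testing problem. They expand both Bayes risks. We instead improve the Bayes rule for the grid data by a small step computed from the unobserved part of the curves. This leaves no remainder term, so the bound is sharp however small the distance is.

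**Outline of the paper.** Section 2 constructs the transformation of the data and defines the criteria. Section 3 gives the order of the Le Cam distance, and Section 4 the resulting thresholds. Section 5 treats prediction with unknown eigenvalues. The proofs are in the appendices.

**Notation:** The Euclidean norm is $|\cdot|$, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ are the Frobenius and operator norms. For a random variable, $\|W\|_m=(\mathbb E|W|^m)^{1/m}$. We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ and use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The positive constants $c,C,n_0$, and those implied by $\asymp$, depend only on $a,k,c',L,\sigma,\tau$ and on the constants in the stated assumptions. We take $p\geq 2$. Dividing $Y$, $\beta$ and $L$ by the known $\sigma$, we assume $\sigma=1$.

## 2 Transformation procedure

### 2.1 Curve reconstruction

Let $\langle f,g\rangle_p=p^{-1}\sum_hf(t_h)g(t_h)$. We recall the aliasing relations of the Fourier basis (see also [13, Appendix B]). On the grid, $\phi_1,\dots,\phi_p$ form an orthogonal basis of $\mathbb R^p$, the first $p-1$ having norm one. Every $\phi_l$ is a multiple, possibly zero, of one of them.

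Observing $Z$ therefore amounts to observing $\tilde x_j=\langle Z,\phi_j\rangle_p$ for $j\le p$, and
$$\tilde x_j=x_j+\sum_{l>p}\langle\phi_l,\phi_j\rangle_p\,x_l+\langle\eta,\phi_j\rangle_p,\qquad j<p.\tag{4}$$
Each $x_l$ enters at most one of $\tilde x_1,\dots,\tilde x_p$. These variables are thus uncorrelated, and so are the errors $\tilde x_j-x_j$, $j<p$. The coefficients in (4) are bounded by $\sqrt2$, and at most two among $2p$ consecutive ones are nonzero. Hence, for $j<p$,
$$\tilde\lambda_j:=\operatorname{Var}\tilde x_j=\lambda_j+\bar\lambda_j+\frac{\tau^2}p,\qquad \bar\lambda_j:=\sum_{l>p}\langle\phi_l,\phi_j\rangle_p^2\lambda_l\le Cp^{-2a}.\tag{5}$$

Suppose now that the data are Gaussian and all $\lambda_j$ are positive. Set $\zeta_{ij}=\tilde x_{ij}/\tilde\lambda_j^{1/2}$ for $j<p$, and draw independent standard normal variables $\zeta_{ij}$ for $j\ge p$. The curves
$$X_i^*=\sum_{j\ge1}\lambda_j^{1/2}\zeta_{ij}\phi_j$$
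have exactly the law of $X$.

### 2.2 Correcting the responses

The regression of $Y$ on $X^*$ has an attenuated slope and an inflated error variance. We correct both on a finite set of coordinates. Let
$$\kappa_j=\frac{\operatorname{Var}(x_j\mid Z)}{\lambda_j},\qquad\alpha_j=\sqrt{1-\kappa_j},\qquad\rho_j=\frac1{1+p\lambda_j},\qquad w_j=\frac{j^{2k}}{n\lambda_j}.$$
Thus $\kappa_j$ is the fraction of the variance of $x_j$ that the grid misses. Lemma A.1 shows that $\kappa_j\asymp\rho_j$.

The ratios $\rho_j^2/w_j$ are positive and tend to zero, and $\sum_jw_j=\infty$. Rank the indices by nonincreasing ratio. Let $S$ be the longest initial segment with $\sum_{j\in S}w_j\le1$, let $d$ be its cardinality, and let $j_*$ be the next index.

If $S$ is empty, put $Y^*=Y$, where $Y=(Y_1,\dots,Y_n)^T$. Otherwise, in the case $S\subset\{1,\dots,p-1\}$ and $d<n$ that we shall need, define
$$U=(\zeta_{ij})_{i\le n,\,j\in S},\quad U^+=(U^TU)^{-1}U^T,\quad H=UU^+,\quad A=\operatorname{diag}(\alpha_j)_{j\in S}.$$
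With $\bar q=L^2\max_{j\in S}\lambda_j\kappa_j$, set
$$\hat\theta=A^{-1}U^+Y,\qquad\hat q=\bar q\wedge\sum_{j\in S}\kappa_j\hat\theta_j^2,\qquad Y^*=U\hat\theta+\frac{(I-H)Y}{\sqrt{1+\hat q}}.\tag{6}$$

### 2.3 Risk measures

The prediction loss is $\|\hat\beta-\beta\|_\Gamma^2=\sum_j\lambda_j(\hat\beta_j-\beta_j)^2$.

To compare experiments, fix the law of $(X,\eta,\epsilon)$. Let $P_\beta$ be the law of $(Z_i,Y_i)_{i\le n}$ and $Q_\beta$ that of $(X_i,Y_i)_{i\le n}$. The first sample can be simulated from the second, so their Le Cam distance [8] is
$$\Delta_{n,p}=\inf_M\sup_{\beta\in\Theta}\mathrm{TV}(MP_\beta,Q_\beta),$$
where $M$ ranges over Markov kernels. Asymptotic equivalence means $\Delta_{n,p}\to0$. Composing a decision rule with $M$ shows that, for any prior on $\Theta$ and any loss with values in $[0,1]$,
$$\Delta_{n,p}\ge\text{Bayes risk under }(P_\beta)-\text{Bayes risk under }(Q_\beta).\tag{7}$$

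## 3 Main results

We use the following assumptions. The first three are those of [13].

- **(H1)** Every finite sum $W=\sum_lb_lx_l$ satisfies $\mathbb Ee^{W}\le\exp(K_1^2\operatorname{Var}(W)/2)$, where $K_1\ge1$.
- **(H2)** $\mathbb Ee^{t\eta_{i,h}}\le e^{t^2\tau^2/2}$ for all real $t$.
- **(H3)** $\lambda_j\le c'j^{-2a}$ for all $j$.
- **(G)** $X$, $\eta$ and $\epsilon$ are Gaussian, and all $\lambda_j$ are positive.

**Theorem 3.1.** *Assume (H3) and (G), and define*
$$\psi_{n,p}^2=\sup\Big\{\sum_{j\ge1}\frac{1\wedge n\lambda_jb_j^2}{(1+p\lambda_j)^2}\ :\ \sum_{j\ge1}j^{2k}b_j^2\le1\Big\}.\tag{8}$$
*Then, for all $n\ge n_0$ and $p\ge2$,*
$$c\,(1\wedge\psi_{n,p})\le\Delta_{n,p}\le C\,(1\wedge\psi_{n,p}).$$

The constants depend on the eigenvalues only through $a$ and $c'$. In particular, the eigenvalues need not be monotone and may vary with $n$ and $p$. When $\psi_{n,p}$ is small, the sample $(X_i^*,Y_i^*)$ of Section 2 attains the upper bound.

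In (8), the grid loses a fraction of order $\rho_j$ of the information on the $j$th coefficient. That loss counts only to the extent that the coefficient is detectable, which is measured by $1\wedge n\lambda_jb_j^2$.

## 4 Convergence rates over Sobolev spaces

We first take eigenvalues of exact polynomial order.

**Theorem 4.1.** *Assume (G) and $j^{-2a}/c'\le\lambda_j\le c'j^{-2a}$. For $n\ge n_0$,*
$$\Delta_{n,p}\asymp1\wedge\Big(\frac{n^{\frac{4a+1}{4s+2}}}{p}+\frac{\sqrt n}{p^{\frac s{2a}}}\Big).$$
*As $n\to\infty$, the experiments are therefore asymptotically equivalent*

- *if and only if $p/n^{a/(a+k)}\to\infty$, when $k\le a$;*
- *if and only if $p/n^{(4a+1)/(4a+4k+2)}\to\infty$, when $k\ge a$.*

Both exponents exceed $2a/(2s+1)$. There is thus a polynomial range of grid sizes in which the noise term in the prediction rate is negligible but equivalence fails.

The two cases have different causes. For $k<a$, the obstruction is a single frequency, at which the curve and the noise have comparable variance. For $k>a$, it is the accumulation of small losses over $n^{1/(2s+1)}$ coordinates.

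**Theorem 4.2.** *Let $\epsilon$ be Gaussian and $n\ge n_0$.*

1. *For every law of $X$ satisfying (H3) and every law of $\eta$ with variance $\tau^2$, $\Delta_{n,p}\le C\sqrt{n/p}$.*
2. *For every $p$, some law satisfying (H3) and (G), with nonincreasing eigenvalues, has $\Delta_{n,p}\ge c(1\wedge\sqrt{n/p})$.*
3. *If (G) holds and $\lambda_j\asymp e^{-j}$, then $\Delta_{n,p}\asymp1\wedge\big(\sqrt{n/p}\,(\ln p)^{-k}\big)$.*

The supremum of $\Delta_{n,p}$ over (H1)–(H3) thus vanishes exactly when $p/n\to\infty$. By the third statement, one fixed smooth process already forces this condition up to a logarithmic factor.

## 5 Lower bound for prediction, for every $p$

We now let the eigenvalues be unknown. Let $\mathcal C$ be the set of laws satisfying (H1)–(H3) and $\mathbb E\epsilon^4\le\upsilon$, for a fixed $\upsilon\ge3$. Put
$$r=n^{-\frac{2s}{2s+1}}+(np)^{-1/2}+p^{-2a}.$$

**Theorem 5.1.** *For all $n\ge1$ and $p\ge2$,*
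$$\inf_{\hat\beta}\ \sup_{\mathcal C}\ \sup_{\beta\in\Theta}\ \mathbb E\|\hat\beta-\beta\|_\Gamma^2\asymp r.$$
*The lower bound already holds for Gaussian laws with nonincreasing eigenvalues.*

The term $p^{-(2a-1)/(2a)}$ of [13] can therefore be replaced by $(np)^{-1/2}+p^{-2a}$, and the resulting rate cannot be improved. For $a\ge1$, the fully observed rate is attainable if and only if $p\gtrsim n^{(2s-1)/(2s+1)}$.

The upper bound is attained by a diagonal version of the noise-corrected smoothing splines of [4, 6]. The variance term of order $1/(npr)$ in its proof is already present in [6]. Let $\hat c_j=n^{-1}\sum_iY_i\tilde x_{ij}$ and $\hat v_j=n^{-1}\sum_i\tilde x_{ij}^2$, and set
$$\hat\beta_j=\frac{\hat c_j}{(\hat v_j-\hat v_{p-1})_++rj^{2k}}\quad(j<p),\qquad\hat\beta_j=0\quad(j\ge p).\tag{9}$$

**Remark 1.** The estimator (9) uses neither $\tau$ nor the eigenvalues. It does use $a$ and $k$, and we make no claim of adaptation.

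**Remark 2.** The bounds of [13] also require the last retained eigenvalue to be at least $2n^{-\alpha}$, for some $\alpha>2a$. The terms of $r$ involving $p$ matter only for $p\le n$. In that range, our examples meet this requirement for a sufficiently large fixed $\alpha$.

## Appendix A. Proof of Theorem 3.1

Write $\psi=\psi_{n,p}$ and $\theta_j=\lambda_j^{1/2}\beta_j$, so that $|\theta|^2\le c'L^2$. We shall use
$$f(x):=x-1-\ln x\le(x-1)^2/x,\qquad x>0.$$
Lemmas A.1 and A.2 are proved at the end of this appendix.

### A.1 Upper bound

We may assume that $\psi$ is below a small constant. By the two lemmas, every $j\in S$ then satisfies $j<p$ and $\kappa_j\le1/2$. Also $d\le n/2$ for $n\ge n_0$.

Let $\mathbb L(\vartheta,v)$ be the law of $n$ independent copies of $(\zeta,\sum_j\vartheta_j\zeta_j+\sqrt v\,\epsilon)$, where $\epsilon$ and the $\zeta_j$ are independent standard normal variables. It suffices to approximate $\mathbb L(\theta,1)$. For $v_1,v_2\ge1$, conditioning on $\zeta$ gives
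$$2\,\mathrm{KL}\big(\mathbb L(\vartheta_1,v_1)\,\|\,\mathbb L(\vartheta_2,v_2)\big)\le n|\vartheta_1-\vartheta_2|^2+n(v_1-v_2)^2.\tag{10}$$

**Step 1: the coordinates outside $S$.** Let $\theta'_j=\operatorname{Cov}(Y_1,\zeta_{1j})$. The sample $(\zeta_i,Y_i)$ has law $\mathbb L(\theta',1+|\theta|^2-|\theta'|^2)$, and $|\theta'|\le|\theta|$ by Bessel's inequality. We have $\theta'_j=0$ for $j\ge p$. For $j<p$, (4) gives
$$\theta'_j=\alpha_j\theta_j+\operatorname{Cov}\Big(\sum_{l\ge p}\beta_lx_l,\zeta_j\Big).$$
By Bessel's inequality again, the squares of the last covariances sum to at most $\sum_{l\ge p}\theta_l^2$.

Set $\theta''_j=\alpha_j\theta_j$ on $S$ and $\theta''_j=\theta_j$ elsewhere. Since $1-\alpha_j\le\kappa_j$, the two lemmas yield
$$|\theta'-\theta''|^2\le C\sum_{j\notin S}\rho_j^2\theta_j^2\le C\psi^2/n.$$
Let $q=|\theta|^2-|\theta''|^2=\sum_{j\in S}\kappa_j\theta_j^2$. As $\big||\theta'|^2-|\theta''|^2\big|\le2|\theta||\theta'-\theta''|$, inequality (10) shows that the law of $(\zeta_i,Y_i)$ is within $C\psi$ of $\mathbb L(\theta'',1+q)$ in total variation.

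This finishes the proof if $S$ is empty. Otherwise, since kernels contract total variation, we may analyze (6) under $\mathbb L(\theta'',1+q)$. Then
$$Y=UA\theta_S+m+\sqrt{1+q}\,\epsilon,\qquad m_i=\sum_{j\notin S}\theta_j\zeta_{ij},$$
where $U$, $m$ and $\epsilon$ are independent. The target response is $U\theta_S+m+\epsilon$. By Lemma A.1,
$$q\le\bar q\le C/p\le C\rho_j\qquad\text{for all }j.\tag{11}$$
We bound the divergence from the law of $(\zeta,Y^*)$ to the target by the chain rule, treating first $HY^*$ and then $(I-H)Y^*$.

**Step 2: the fitted values.** Let $G=(U^TU)^{-1}$. Each $1/G_{jj}$ has a $\chi^2_{n-d+1}$ law, so $\mathbb EG_{jj}^2\le Cn^{-2}$. The standard bound for Gaussian matrices gives $\mathbb E\|U\|_{op}^4\le Cn^2$. For a deterministic diagonal matrix $D$, the Cauchy–Schwarz inequality therefore gives
$$\mathbb E\|UDU^+\|_F^2\le\sum_jD_{jj}^2\,\mathbb E\big(\|U\|_{op}^2G_{jj}\big)\le C\|D\|_F^2.\tag{12}$$

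Put $B=UA^{-1}U^+$. Then $HY^*=U\theta_S+Bm+\sqrt{1+q}\,B\epsilon$, while its target is $U\theta_S+Hm+H\epsilon$. On the range of $U$, the map $\sqrt{1+q}\,B$ has eigenvalues $z_j=\sqrt{1+q}/\alpha_j$. Given $\zeta$, twice the divergence between these Gaussian vectors is
$$\begin{aligned}&|(B-H)m|^2+(1+q)\|B\|_F^2-d-2\sum_{j\in S}\ln z_j\\&\qquad=|(B-H)m|^2+\|\sqrt{1+q}\,B-H\|_F^2+2\sum_{j\in S}f(z_j).\end{aligned}$$
By (11), $0\le\alpha_j^{-1}-1\le z_j-1\le C\rho_j$. The entries of $m$ are i.i.d., centered and of bounded variance. By (12), the expectation of the display is at most $C\sum_{j\in S}\rho_j^2\le C\psi^2$.

**Step 3: the residuals.** Condition on $\zeta$ and $HY^*$. This fixes $\hat q$ and leaves $(I-H)\epsilon$ standard normal on the orthogonal complement of the range of $U$. Twice the conditional divergence from $(I-H)Y^*$ to its target is at most
$$\big(1-(1+\hat q)^{-1/2}\big)^2|m|^2+nf\Big(\frac{1+q}{1+\hat q}\Big)\le\bar q^2|m|^2+n(\hat q-q)^2.$$
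By (11) and Lemma A.2,
$$\bar q^2\,\mathbb E|m|^2\le Cn\sum_{j\notin S}\rho_j^2\theta_j^2\le C\psi^2.$$

Given $U$, the variable $\hat\theta_j-\theta_j$ is centered normal with variance at most $CG_{jj}$. Hence $\|\hat\theta_j-\theta_j\|_4\le Cn^{-1/2}$. Truncation at $\bar q\ge q$ cannot increase the error of $\hat q$, so
$$\|\hat q-q\|_2\le C\sum_{j\in S}\kappa_j\Big(\frac{|\theta_j|}{\sqrt n}+\frac1n\Big)\le C\psi\Big(\frac{|\theta|}{\sqrt n}+\frac{\sqrt d}n\Big)\le\frac{C\psi}{\sqrt n}.$$
The total divergence is thus at most $C\psi^2$, uniformly on $\Theta$. Pinsker's inequality concludes the proof. ∎

### A.2 Lower bound

We use Propositions A.1 and A.2 below. If $S$ contains some $j\ge p$, then $w_j\le1$ and $\kappa_j\ge c$, so Proposition A.1 gives $\Delta_{n,p}\ge c$. Otherwise, apply Proposition A.1 to $j_*$ and, if $S$ is nonempty, Proposition A.2 to $S$. Since $\kappa_j\asymp\rho_j$, Lemma A.2(iii) yields $\Delta_{n,p}\ge c(1\wedge\psi)$. ∎

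**Proposition A.1.** *For every $j$, $\Delta_{n,p}\ge c\,\kappa_j(1\wedge w_j^{-1/2})$.*

*Proof.* Define $\vartheta$ by $\sqrt n\,\vartheta=(1\wedge L)(1\wedge w_j^{-1/2})$. The slopes $\pm\vartheta\lambda_j^{-1/2}\phi_j$ belong to $\Theta$. We test one against the other under the uniform prior.

Let $\Phi$ be the standard normal distribution function and $\chi$ the norm of a standard normal vector in $\mathbb R^n$. With full observation, the Bayes error is $\mathbb E\Phi(-\vartheta\chi)$.

Given $Z$, the response is normal with mean $\pm\vartheta\lambda_j^{-1/2}\mathbb E(x_j\mid Z)$ and with a common variance of at least one. The variable $\lambda_j^{-1/2}\mathbb E(x_j\mid Z)$ has law $\mathcal N(0,\alpha_j^2)$. The Bayes error on the grid is thus at least $\mathbb E\Phi(-\alpha_j\vartheta\chi)$. Since $1-\alpha_j\ge\kappa_j/2$, (7) gives
$$\Delta_{n,p}\ge\frac{\kappa_j}2\,\mathbb E\big[\vartheta\chi\,\Phi'(\vartheta\chi)\big]\ge c\,\kappa_j\sqrt n\,\vartheta.$$
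The last step uses $\sqrt n\,\vartheta\le1$ and $\mathbb P(\sqrt n/2\le\chi\le2\sqrt n)\ge c$. ∎

**Proposition A.2.** *Let $S\subset\{1,\dots,p-1\}$ be any nonempty set with $\sum_{j\in S}w_j\le1$, and let $K=(\sum_{j\in S}\kappa_j^2)^{1/2}$. For $n\ge n_0$, $\Delta_{n,p}\ge c(1\wedge K)$.*

*Proof.* If $K>2$, delete elements of $S$ until $1\le K\le2$. We may thus assume $K\le2$. By Lemma A.2(i), the cardinality $d$ of $S$ is at most $Cn^{1/4}$.

Let $\omega$ be uniform on $\{-1,1\}^S$. Set $\theta_j=b\omega_j/\sqrt n$ on $S$ and $\theta_j=0$ elsewhere, with $b=L\wedge(e^{-4}/220)$. These slopes lie in $\Theta$. With $\pi_j=\kappa_j/K$, define
$$T(u)=\sum_{j\in S}\pi_j(\omega_j-u_j)^2,\qquad u\in[-1,1]^S.$$
Note that $\sum_j\pi_j^2=1$ and $\sum_j\pi_j\kappa_j=K$.

Let $F(x)=1/(1+e^{-x})$. We have $|F''|\le F'\le1/4$, and therefore $F'(x+y)\le e^{|y|}F'(x)$. Denote by $\mathcal B(t)$ the Bayes risk on the grid for the loss $F(T(u)-t)$. Bayes rules exist because the action set is compact and the loss is continuous.

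**Step 1: choice of the level $t$.** The coefficients $\tilde x_{il}$ with $l\notin S$ are independent of $(Y,U)$, where $U=(\zeta_{ij})_{i\le n,j\in S}$, and their law does not depend on $\omega$. Hence $(Y,U)$ is sufficient.

The variance $v=1+b^2d/n$ of $Y_i$ does not depend on $\omega$. Given $\omega$ and $Y$, the rows of $U$ are independent with laws
$$\mathcal N\big(Y_iA\theta/v,\ I-A\theta\theta^TA/v\big).$$
Consider an auxiliary experiment with the same law of $Y$, in which these laws are replaced by
$$\mathcal N\big(\sqrt{n/v}\,Y_iA\theta/|Y|,\ I\big).$$
Put $x=|A\theta|^2/v\le d/n\le1/2$. Since $\mathbb E(\chi-\sqrt n)^2\le2$, the divergence from the true law to the auxiliary one is
$$\frac n2f(1-x)+\frac x2\,\mathbb E(\chi-\sqrt n)^2\le nx^2+x\le\frac{2d^2}n.$$
For $n\ge n_0$, Bayes risks in the two experiments differ by at most $0.1$.

In the auxiliary experiment, the posterior law of $\omega$ is a product. Its means $\bar\omega_j$ are independent, since $\bar\omega_j$ is a function of $\sum_iY_i\zeta_{ij}/|Y|$. Let $T_0=\sum_j\pi_j(1-\bar\omega_j^2)$ and $t_0=\mathbb ET_0$. Then $\operatorname{Var}T_0\le1$, and every rule $u$ satisfies
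$$\mathbb E(T(u)\mid Y,U)=T_0+\sum_j\pi_j(u_j-\bar\omega_j)^2,\qquad\operatorname{Var}(T(u)\mid Y,U)\le4.$$
Thus $T(u)\ge t_0+N$ for a centered variable $N$ of variance at most $5$, with equality when $u=\bar\omega$. Chebyshev's inequality gives $\mathbb P(|N|>10)\le0.05$. Returning to the true experiment,
$$\mathcal B(t_0-20)\ge0.95F(10)-0.1\ge\tfrac34,\qquad\mathcal B(t_0+20)\le F(-10)+0.15\le\tfrac14.$$

There is therefore a $t$ with $\mathcal B(t-1)-\mathcal B(t)\ge1/80$. Fix a Bayes rule $u$ at this level, and write $T=T(u)$ and $e_j=\omega_j-u_j$. Then
$$\tfrac1{80}\le\mathbb E[F(T-t+1)-F(T-t)]\le e\,\mathbb EF'(T-t),$$
so $\mathbb EF'(T-t)\ge1/220$.

**Step 2: the Bayes rule errs in each coordinate.** Let $F_j$ be the smaller of the two values of $F'(T-t)$ obtained by setting $\omega_j=\pm1$, with $u$ and the other signs held fixed. Changing $\omega_j$ moves $T$ by at most $4$, so
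$$e^{-4}F'(T-t)\le F_j\le F'(T-t).$$

Laws that differ in one sign have divergence $2b^2$ under full observation. Their total variation distance on the grid is thus at most $b$. The variable $F_ju_j$ is a function of the data and the other signs, with values in $[-1/4,1/4]$. It follows that $|\mathbb E(\omega_jF_ju_j)|\le b/4$. Using $e_j^2\ge1-2\omega_ju_j$, we get
$$\mathbb E[F'(T-t)e_j^2]\ge\frac{e^{-4}}{220}-\frac b2\ge c_1:=\frac{e^{-4}}{440}.\tag{13}$$

**Step 3: improving the rule with the full curves.** A statistician who observes the curves can simulate the $Z_i$, compute $u$, and form
$$\zeta'_{ij}=\kappa_j^{-1/2}\big(\lambda_j^{-1/2}x_{ij}-\alpha_j\zeta_{ij}\big),\qquad j\in S.$$
By (4) and Lemma A.1(iii), these are independent standard normal variables, independent of $(\omega,Z,\epsilon)$. The statistician can then compute
$$h_j=\sqrt{\kappa_j/n}\sum_{i=1}^nY_i\zeta'_{ij}-b\kappa_ju_j.$$

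Let $\mathcal F$ be the $\sigma$-field generated by $(\omega,Z,Y)$, and let $q=\sum_j\kappa_j\theta_j^2$. The residual
$$R_i=Y_i-\sum_j\alpha_j\theta_j\zeta_{ij}=\sum_j\sqrt{\kappa_j}\,\theta_j\zeta'_{ij}+\epsilon_i$$
is $\mathcal F$-measurable and has variance $1+q$. Given $\mathcal F$, the vectors $\zeta'_i$ are independent and Gaussian, with means $(\sqrt{\kappa_j}\,\theta_jR_i/(1+q))_j$ and covariances at most $I$. Hence $h$ is conditionally Gaussian, and
$$\mathbb E(h_j\mid\mathcal F)=b\kappa_j\big(e_j+(V-1)\omega_j\big),\qquad\operatorname{Cov}(h\mid\mathcal F)\preceq\frac{|Y|^2}n\operatorname{diag}(\kappa_j),\tag{14}$$
where $V=\sum_iY_iR_i/(n(1+q))$. Given $\omega$, $V$ is an average of i.i.d. variables with mean one and bounded fourth moment. Thus $\|V-1\|_4\le Cn^{-1/2}$, and (14) gives $\|h_j\|_4\le C\sqrt{\kappa_j}$.

Put $D_1=\sum_j\pi_je_jh_j$ and $D_2=\sum_j\pi_jh_j^2$. Since $|e_j|\le2$, $\pi_j\le1$ and $K\le2$,
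$$\|D_2\|_2\le CK,\qquad\mathbb ED_1^2\le CK^2+C\sum_j\pi_j^2\kappa_j\le CK.$$
By (13) and (14), for $n\ge n_0$,
$$\mathbb E[F'(T-t)D_1]\ge bK(c_1-Cn^{-1/2})\ge bc_1K/2.$$

For $0<\delta\le1$, let $u'$ be the projection of $u+\delta h$ on $[-1,1]^S$. Then $T(u')\le T-2\delta D_1+\delta^2D_2$. Taylor's formula gives
$$\begin{aligned}\mathbb EF(T(u')-t)&\le\mathcal B(t)-2\delta\,\mathbb E[F'(T-t)D_1]+\tfrac14\delta^2\,\mathbb ED_2+\tfrac18\mathbb E(2\delta D_1-\delta^2D_2)^2\\&\le\mathcal B(t)-\delta bc_1K+C\delta^2K.\end{aligned}$$
For a small constant $\delta$, this is at most $\mathcal B(t)-cK$. Inequality (7) completes the proof. ∎

**Lemma A.1.** *Under (H3) and (G):*

*(i) $(1+2p\lambda_j/\tau^2)^{-1}\le\kappa_j\le C\rho_j$ for all $j$. In particular, $\kappa_j\asymp\rho_j$.*

*(ii) $\lambda_j\kappa_j\le C/p$ and $\rho_j\ge c/p$ for all $j$, and $\rho_j\ge c$ for $j\ge p$.*

*(iii) For $j<p$, $\alpha_j^2=\lambda_j/\tilde\lambda_j$ and $\mathbb E(x_j\mid Z)=\lambda_j^{1/2}\alpha_j\zeta_j$.*

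*Proof.* The variables $\tilde x_1,\dots,\tilde x_p$ are independent. For $j<p$, $x_j$ is correlated only with $\tilde x_j$, and their covariance is $\lambda_j$. This proves (iii). Together with (5), it gives $\kappa_j\le C\rho_j$ for $j<p$. For $j\ge p$, we have $p\lambda_j\le c'$, so $\kappa_j\le1\le(1+c')\rho_j$.

Revealing all the other scores can only decrease the conditional variance of $x_j$. It becomes $(\lambda_j^{-1}+\tau^{-2}\sum_h\phi_j(t_h)^2)^{-1}$, and $\phi_j^2\le2$ gives the lower bound in (i). The remaining claims follow from $\lambda_j\rho_j\le1/p$ and $\lambda_j\le c'$. ∎

**Lemma A.2.** *Let $S$ and $j_*$ be as in Section 2.2.*

*(i) Any set of indices with $\sum w_j\le1$ has at most $Cn^{1/4}$ elements.*

*(ii) $\sum_{j\in S}\rho_j^2\le\psi^2$, and $n\sum_{j\notin S}\rho_j^2\theta_j^2\le L^2\psi^2$ for $\beta\in\Theta$.*

*(iii) $\psi^2\le\sum_{j\in S}\rho_j^2+\rho_{j_*}^2(1\wedge w_{j_*}^{-1})$.*

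*Proof.* Since $w_j\ge j^{2s}/(c'n)$, a set of $d$ indices has weight at least $cd^{2s+1}/n$. As $2s+1>4$, (i) follows.

The substitution $y_j=1\wedge n\lambda_jb_j^2$ shows that
$$\psi^2=\sup\Big\{\sum_j\rho_j^2y_j:\ 0\le y_j\le1,\ \sum_jw_jy_j\le1\Big\}.$$
Let $\varrho=\rho_{j_*}^2/w_{j_*}$. The number $\rho_j^2-\varrho w_j$ is nonnegative on $S$ and nonpositive elsewhere. Every admissible $y$ therefore satisfies
$$\sum_j\rho_j^2y_j\le\varrho+\sum_{j\in S}(\rho_j^2-\varrho w_j).$$
Equality holds for $y_j=1$ on $S$, $y_{j_*}=(1-\sum_Sw_j)/w_{j_*}\le1\wedge w_{j_*}^{-1}$, and $y_j=0$ elsewhere. This proves (iii), the first part of (ii), and $\varrho\le\psi^2$. Finally, $n\rho_j^2\theta_j^2\le\varrho j^{2k}\beta_j^2$ for $j\notin S$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 4.1

Here $\rho_j\asymp1\wedge(j^{2a}/p)$. Let $J=n^{1/(2s+1)}$. Splitting (8) at $J$ gives
$$\psi_{n,p}^2\le C\frac{J^{4a+1}}{p^2}+C\sup_{x\ge J}\,nx^{-2s}\Big(1\wedge\frac{x^{4a}}{p^2}\Big).$$
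The function in the supremum is a power of $x$ on each side of $p^{1/(2a)}$, and it decreases to the right of that point. Its maximum is attained at $J$ or at $p^{1/(2a)}$. Hence
$$\psi_{n,p}^2\le C\big(J^{4a+1}p^{-2}+np^{-s/a}\big).$$

Conversely, the sequence $b_j^2=\mathbf 1_{j\le J}/(c'n\lambda_j)$ is admissible in (8). It gives
$$\psi_{n,p}^2\ge c\sum_{j\le J}\rho_j^2\ge c(1\wedge J^{4a+1}p^{-2}).$$
A single nonzero coefficient $b_j=j^{-k}$ at $j=\lceil p^{1/(2a)}\rceil$ gives $\psi_{n,p}^2\ge c(1\wedge np^{-s/a})$.

Theorem 3.1 now gives the order of $\Delta_{n,p}$. The thresholds follow because $(4a+1)/(4s+2)\ge a/s$ exactly when $k\ge a$. ∎

### B.2 Proof of Theorem 4.2

*Statement 1.* Draw $X'_i$ from the conditional law of $X_i$ given $Z_i$, and output $(X'_i,Y_i)$. The sample $(X'_i,\langle\beta,X'_i\rangle+\epsilon_i)$ has law $Q_\beta$. Conditioning on all the $X_i$ and $X'_i$ bounds the divergence between these samples by
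$$\frac n2\,\mathbb E\langle\beta,X-X'\rangle^2=n\,\mathbb E\operatorname{Var}(\langle\beta,X\rangle\mid Z)\le n\,\mathbb E\Big(\langle\beta,X\rangle-\sum_{j<p}\beta_j\tilde x_j\Big)^2.$$
By (4) and (5), this is at most
$$2n\sum_{j<p}(\bar\lambda_j+\tau^2/p)\beta_j^2+2n\sum_{j\ge p}\lambda_j\beta_j^2\le Cn/p.$$
Pinsker's inequality gives the claim.

*Statement 2.* Define the stationary spectrum
$$\lambda^0_1=c',\qquad\lambda^0_{2m}=\lambda^0_{2m+1}=c'(2m+1)^{-2a}.\tag{15}$$
Apply Theorem 3.1 to $\lambda=\lambda^0/p$, with $b_1=1$ in (8).

*Statement 3.* We have
$$\psi_{n,p}^2\le\frac np\sup_j\frac{j^{-2k}\,p\lambda_j}{(1+p\lambda_j)^2}\le C\frac np\sup_jj^{-2k}e^{-|j-\ln p|}\le C\frac np(\ln p)^{-2k},$$
as one sees by separating $j<\frac12\ln p$ from $j\ge\frac12\ln p$. The choice $b_j=j^{-k}$ at $j=\lceil\ln p\rceil$ gives the matching lower bound on $1\wedge\psi_{n,p}$. ∎

## Appendix C. Proof of Theorem 5.1

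### C.1 Lower bound

We obtain each term of $r$ from Gaussian laws, using two standard facts [14, Theorems 2.2 and 2.12]. A test between two laws with divergence at most $D$ has maximal error at least $e^{-D}/4$. If laws indexed by neighboring vertices of $\{-1,1\}^J$ are within $b$ in total variation, any estimator of the vertex has maximal expected Hamming loss at least $J(1-b)/2$.

**The term $n^{-2s/(2s+1)}$.** This part is classical. Take the spectrum (15), $J=\lfloor n^{1/(2s+1)}\rfloor$, and the slopes $b\sum_{j\le J}\omega_j(n\lambda_j)^{-1/2}\phi_j$. They lie in $\Theta$ for a small constant $b$, and neighboring laws are within $b$ in total variation. Each sign error costs at least $b^2/n$, so the risk is at least $cJ/n$.

**The term $(np)^{-1/2}$.** Take $\lambda=(np)^{-1/2}\lambda^0$ and $\beta=\pm L\phi_1$. Given $Z$, the response is normal with mean $\pm L\lambda_1\tilde x_1/\tilde\lambda_1$ and a common variance of at least one. The divergence is at most
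$$2nL^2\lambda_1^2/\tilde\lambda_1\le2L^2c'^2/\tau^2.$$
The squared $\Gamma$-distance between the slopes is $4L^2c'(np)^{-1/2}$, which gives the claim.

**The term $p^{-2a}$.** We move variance between aliased frequencies, an obstruction that also appears in [3]. Since $\sigma$ is known, we use two frequencies in order to preserve the variance of $Y$ as well.

Let $\delta=c'(3p+6)^{-2a}/8$ and write $\Lambda_m=\lambda_{2m}=\lambda_{2m+1}$. Consider the two spectra with
$$(\Lambda_1,\Lambda_2,\Lambda_{p+1},\Lambda_{p+2})=(8,4,2,2)\,\delta\qquad\text{or}\qquad(7,5,3,1)\,\delta.$$
In both, set $\lambda_1=8\delta$, $\Lambda_m=3\delta$ for $3\le m\le p$, and $\Lambda_m=\delta((p+2)/m)^{2a}$ for $m>p+2$. Both spectra are nonincreasing and satisfy (H3). To each, associate the slope
$$\beta=b\delta\Big(\frac{\sqrt{56}}{\Lambda_1}\phi_2+\frac{\sqrt{20}}{\Lambda_2}\phi_4\Big),$$
which lies in $\Theta$ for a small constant $b$.

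The covariance of $X$ at lag $h/p$ is $\lambda_1+2\sum_m\Lambda_m\cos(2\pi mh/p)$. It is the same in both models, because $\Lambda_1+\Lambda_{p+1}$ and $\Lambda_2+\Lambda_{p+2}$ are. In both models,
$$\operatorname{Cov}(Y,X(t))=b\delta\big(\sqrt{56}\,\phi_2(t)+\sqrt{20}\,\phi_4(t)\big),\qquad\operatorname{Var}Y=1+12b^2\delta.$$
The data therefore have the same law. The two values of $\beta_2$ differ by $b/\sqrt{56}$, and both losses are at least $7\delta(\hat\beta_2-\beta_2)^2$. One of the two risks is thus at least $b^2\delta/32$.

### C.2 Upper bound

For $j<p$, let $\mu_j=rj^{2k}$ and $\ell_j=\lambda_j+\mu_j$, and let $\hat\ell_j$ be the denominator in (9).

By Fatou's lemma, (H1) extends to series that converge in mean square. With (H2), it gives $\|\tilde x_j\|_{16}\le C\tilde\lambda_j^{1/2}$ and $\|\langle\beta,X\rangle\|_8\le C$. Since $\epsilon$ is independent of $\tilde x_j$, we also have $\|Y\tilde x_j\|_4\le C\tilde\lambda_j^{1/2}$.

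For $m\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L^m$ norm of a centered average of $n$ independent copies of $W$ by $C_mn^{-1/2}\|W\|_m$. By (5), $|\tilde\lambda_j-\tilde\lambda_{p-1}-\lambda_j|\le Cp^{-2a}$. Consequently,
$$\|\hat c_j-\mathbb E\hat c_j\|_4^2\le C\,\frac{\lambda_j+1/p}n,\qquad\|\hat\ell_j-\ell_j\|_8\le C\Big(\frac{\lambda_j}{\sqrt n}+r\Big).\tag{16}$$

We have $\hat\ell_j\ge\mu_j\ge r\ge1/n$ and $\ell_j/\mu_j\le Cn$. Markov's inequality for the event $\{\hat\ell_j<\ell_j/2\}$ yields
$$\mathbb E(\ell_j/\hat\ell_j)^4\le16+C(\ell_j/\mu_j)^4\big(n^{-4}+(r/\ell_j)^8\big)\le C.\tag{17}$$

By (4), $\mathbb E\hat c_j=\lambda_j\beta_j+g_j$, where $g_j=\sum_{l>p}\langle\phi_l,\phi_j\rangle_p\lambda_l\beta_l$. Each $l$ contributes to at most one $g_j$, so the Cauchy–Schwarz inequality gives
$$\sum_{j<p}g_j^2\le\max_{j<p}\bar\lambda_j\sum_{l>p}\lambda_l\beta_l^2\le Cr^2.$$
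Moreover,
$$\hat\ell_j(\hat\beta_j-\beta_j)=(\hat c_j-\mathbb E\hat c_j)+g_j-\mu_j\beta_j-(\hat\ell_j-\ell_j)\beta_j.$$
Combining (16), (17) and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E(\hat\beta_j-\beta_j)^2\le\frac C{\ell_j^2}\Big(\frac{\lambda_j}n+\frac1{np}+g_j^2+\mu_j^2\beta_j^2+\frac{\lambda_j^2\beta_j^2}n\Big).$$

Multiply by $\lambda_j$, use $\lambda_j/\ell_j^2\le1/\mu_j$, and add the contribution $\sum_{j\ge p}\lambda_j\beta_j^2\le Cr$ of the remaining coordinates. This gives
$$\mathbb E\|\hat\beta-\beta\|_\Gamma^2\le C\Big(\frac1n\sum_j\Big(1\wedge\frac{j^{-4s}}{r^2}\Big)+\frac1{npr}\sum_jj^{-2k}+r\Big)\le C\Big(\frac{r^{-1/(2s)}}n+\frac1{npr}+r\Big).$$
By the definition of $r$, each term in the last bracket is at most $r$. ∎

## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.* 52, 2024.

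[2] E. Brunel and A. Roche. Penalized contrast estimation in functional linear models with circular data. *Statistics* 49, 2015.

[3] T. T. Cai and Y. Li. The cost of discretization in functional linear regression: minimax rates and adaptation. Preprint, 2026.

[4] H. Cardot, C. Crambes, A. Kneip and P. Sarda. Smoothing splines estimators in functional linear regression with errors-in-variables. *Comput. Statist. Data Anal.* 51, 2007.

[5] H. Cardot and J. Johannes. Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* 101, 2010.

[6] C. Crambes, A. Kneip and P. Sarda. Smoothing splines estimators for functional linear regression. *Ann. Statist.* 37, 2009.

[7] H. Dang, P. Patil and A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

[8] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

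[9] E. Mammen. The statistical information contained in additional observations. *Ann. Statist.* 14, 1986.

[10] A. Meister. Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39, 2011.

[11] K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1, 2018.

[12] M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36, 2008.

[13] S. Sphabmixay. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

[16] H. Zhou, F. Yao and H. Zhang. Functional linear regression for discretely observed data: from ideal to reality. *Biometrika* 110, 2023.
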